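# A Gradient Consistent Smoothing of Bounded Cost for Tame Nonconvex and Nonsmooth Functions and Its Application to Learned Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods, including the learned proximal alternating minimization (LPAM) algorithm of Chen, Liu and Zhang, reach Clarke stationary points when the smoothing is gradient consistent. Without regularity or qualification conditions, the known consistent smoothings are defined by integrals or by global optimization problems. We show that neither is needed. We construct an explicit smoothing in dimension $d$ whose value and gradient are computed from $(d+1)^2$ calls to a subgradient oracle, however small the smoothing parameter is. With generic scale exponents, it is gradient consistent for any locally Lipschitz function definable in an o-minimal structure, and one explicit choice of exponents serves all subanalytic functions. For ReLU networks of any depth, $d+1$ evaluations suffice and the smoothing is computable in polynomial time. This reduces exact Clarke stationarity to approximate stationarity of a smooth function. We also prove that $d+1$ is optimal, that no bounded number of local calls suffices for all Lipschitz functions, and that smoothing the activations one by one cannot be made consistent in general. As an application, the guarantees of LPAM extend to regularizers built from nonsmooth networks.

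## 1 Introduction

Learned optimization algorithms combine a trainable variational model with a convergent iteration, so that the output of the unrolled network approximately solves a definite problem [11]. Chen, Liu and Zhang [12] developed this approach for the two-block problem

$$
(M):\qquad \min\ \Phi(x_1,x_2):=H_1(x_1)+H_2(x_2)+H(x_1,x_2),\qquad (x_1,x_2)\in\mathbb R^n\times\mathbb R^m,
$$

in which all three terms may be nonconvex and nonsmooth. Their LPAM algorithm descends on smooth approximations $\Phi_\epsilon$ while driving $\epsilon$ to zero. Like other smoothing methods [10], it relies on *gradient consistency*: limits of $\nabla\Phi_\epsilon$ must be Clarke subgradients of $\Phi$. In [12] this is an assumption. It is verified for the $\ell_{2,1}$-norm of a network whose activation is already smooth.

For nonsmooth networks the natural smoothing is not consistent. Consider

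$$
\Phi(t)=\tfrac12(t+3)^2+16\big((t_+)_+-t_+\big)=\tfrac12(t+3)^2 .
$$

Replace each ReLU by the activation of [12] with width $\epsilon$, which equals $(t+\epsilon)^2/(4\epsilon)$ on $[-\epsilon,\epsilon]$. Then $\Phi_\epsilon'(0)=0$ for every $\epsilon$, although $\Phi'(0)=3$. Mollification is consistent, but it requires an integral over the whole space.

This raises the question of whether general nonsmooth learned models have consistent smoothings that can be evaluated by a short finite computation. We prove that they do, and we determine the exact number of evaluations needed for ReLU networks.

## 2 Related work

### 2.1 Related work on gradient consistent smoothing

Mollifiers [17] and Lasry–Lions envelopes [2] are consistent for Lipschitz functions. The former are integrals, and the latter are nested global optimization problems. Closed-form consistent smoothings exist for many composite functions under regularity or qualification conditions [8,10]. Deep networks need not satisfy such conditions.

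Schechtman [23] proved that the gradients of a uniformly Lipschitz definable smoothing converge to a conservative field in the sense of Bolte and Pauwels [7]. This gives consistency almost everywhere. The exceptional set may contain false stationary points, as in the example above.

### 2.2 Related work on the complexity of smoothing

One Clarke subgradient of a suitable program can be computed cheaply [18,20]. Finding two distinct ones is NP-hard for ReLU programs [5], and testing stationarity of piecewise affine functions is intractable [25].

Jordan, Kornowski, Lin, Shamir and Zampetakis [19] ruled out deterministic black-box smoothings of dimension-free cost that have polynomial smoothness and preserve Goldstein stationarity uniformly over Lipschitz functions. Kornowski [21] raised this lower bound to $\exp(\Omega(d))$ calls; see also [15]. Our upper bounds are compatible with these results because the range of $\epsilon$ in which our estimates hold depends on the function.

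The paper [19] also studies smoothing of activations when each ReLU has its own bias among the optimization variables. That setting does not cover $(M)$, where the weights are fixed and the input is optimized.

## 3 Contributions and Organization

We prove the following results.

1. A tame locally Lipschitz function on $\mathbb R^d$ has a gradient consistent smoothing that costs $(d+1)^2$ oracle calls. Its error is $O(\epsilon)$ and its Hessian is $O(\epsilon^{-1-\nu})$, for any prescribed $\nu>0$ (Lemma 1 and Theorem 1).
2. For ReLU networks, $d+1$ evaluations suffice, with explicit estimates and polynomial bit complexity (Theorem 2 and Corollary 1).
3. The number $d+1$ is optimal, tameness cannot be dropped, and no choice of smooth activations can replace the construction (Theorem 3).

To our knowledge, these are the first consistent smoothing of bounded oracle cost for tame functions and the first polynomial-time one for arbitrary ReLU networks.

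The construction has three ingredients. (i) We blend tangent planes on $d+1$ grids of very different mesh sizes. (ii) We combine the grids by clipped residual corrections. An accurate grid erases the gradient error of all finer grids, and an inaccurate grid adds almost no error. (iii) At every point at least one grid is accurate, because a point with $d$ coordinates cannot be adapted to $d+1$ independent scales.

Several ideas come from earlier work. Blending Taylor polynomials is due to Whitney [26], and diagonally shifted cubes are classical in dimension theory [22]. Lemma 2 is a uniform version of the semismoothness of tame functions [6,13], in the spirit of quantitative differentiation [9]. Lemma 3 is a form of the dimension bound for logarithmic limit sets [1,3]. Probing a network in a generic direction is used in [18,20].

The results are theoretical, and the cost remains too high for full-size imaging problems. For general tame functions, the gap between $d+1$ and $(d+1)^2$ calls is open.

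Section 4 gives the algorithm and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 treats LPAM. We use the following notation.

1. $X=(x_1,x_2)\in\mathbb R^d$ with $d=n+m$. Its coordinates are $X_i$, and $e_i$ are the standard basis vectors.
2. $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $t_+=\max(t,0)$.
3. $\partial^c f$ is the Clarke subdifferential.
4. $C$ is an absolute constant and $C_d$ is a constant bounded by a polynomial in $d$. Both may change from line to line.

## 4 Multiscale Residual Smoothing Algorithm

The conditions of [12] on a smoothing $f_\epsilon$ of $f$ are as follows.

- **(C1)** $\nabla f_\epsilon$ is Lipschitz continuous.
- **(C2)** $f_\epsilon\to f$ locally uniformly as $\epsilon\to0$.
- **(C3)** There is a continuous $\mathfrak m\ge0$ with $\mathfrak m(0)=0$ such that $f_\epsilon(X)+\mathfrak m(\epsilon)$ is nondecreasing in $\epsilon$ for every $X$.
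- **(C4)** $\operatorname{dist}(\nabla f_\epsilon(Z),\partial^cf(X))\to0$ as $(Z,\epsilon)\to(X,0)$, for every $X$.

Condition (C4) is gradient consistency. Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz. An *oracle call* at $p$ returns $f(p)$ and $G(p)$, where $G$ is any fixed selection of $\partial^cf$. It determines the tangent plane

$$
\ell_p(X)=f(p)+\langle G(p),X-p\rangle .
$$

The construction has three stages. In the first stage we choose the scales. Fix exponents $1\le\alpha_0<\dots<\alpha_d$ and a tolerance $\eta=\eta(\epsilon)\in(0,1]$ satisfying

$$
\eta\to0,\qquad \eta\log(1/\epsilon)\to\infty\qquad\text{as }\epsilon\to0. \tag{1}
$$

Put $\delta_j=\epsilon^{\alpha_j}$ and $A_j=\eta\delta_j$. We always take $\epsilon<1$ small enough that $\delta_{j+1}\le A_j$ for $j<d$. This restriction does not depend on $f$.

In the second stage we build a sparse partition of unity. Let

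$$
\Lambda=\bigcup_{c=0}^d\Big(\mathbb Z^d+\tfrac{c}{d+1}(1,\dots,1)\Big).
$$

Choose a $C^2$ function $\psi:\mathbb R\to[0,1]$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ for $|t|\le\frac12-\frac1{2(d+1)}$, with $|\psi'|\le Cd$ and $|\psi''|\le Cd^2$. For $q\in\Lambda$ set $b_q(Y)=\prod_i\psi(Y_i-q_i)$.

Call $q$ *active* at $Y$ if $\|Y-q\|_\infty<\frac12$. There is at most one active node for each $c$, and $b_q$ vanishes near $Y$ for every inactive node. Each coordinate of $Y$ is at distance less than $\frac1{2(d+1)}$ from $\mathbb Z+\frac12+\frac c{d+1}$ for at most one $c$. There are $d$ coordinates and $d+1$ values of $c$, so $\sum_qb_q\ge1$.

Fix an offset $o\in\mathbb R^d$. The nodes and weights of level $j$ are

$$
p=o+\frac{\delta_j}{\sqrt d}\,q,\qquad \lambda_p(X)=\frac{b_q(Y)}{\sum_{q'}b_{q'}(Y)},\qquad Y=\frac{\sqrt d\,(X-o)}{\delta_j}.
$$

Let $P_j(X)$ be the set of active nodes of level $j$. It has at most $d+1$ elements, all within distance $\delta_j$ of $X$. For some $c_d=O(d^3)$, the weights of level $j$ satisfy

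$$
\lambda_p\ge0,\qquad \sum_p\lambda_p=1,\qquad \sum_p\|\nabla\lambda_p\|\le\frac{c_d}{\delta_j},\qquad \sum_p\|\nabla^2\lambda_p\|\le\frac{c_d^2}{\delta_j^2}. \tag{2}
$$

In the third stage we combine the levels from fine to coarse. Fix a $C^2$ clipping function $S:\mathbb R\to[-2,2]$ with $S(t)=t$ on $[-1,1]$, $0\le S'\le1$, and $S''$ bounded.

> **Algorithm 1. Multiscale Residual Smoothing**
>
> 1. **Input:** $X$ and $\epsilon$.
> 2. Call the oracle at the points of $P(X)=P_0(X)\cup\dots\cup P_d(X)$.
> 3. Set $g_d(X)=\sum_{p\in P_d(X)}\lambda_p(X)\,\ell_p(X)$.
> 4. For $j=d-1,\dots,0$, set
> $$g_j(X)=g_{j+1}(X)+A_j\sum_{p\in P_j(X)}\lambda_p(X)\,S\Big(\frac{\ell_p(X)-g_{j+1}(X)}{A_j}\Big).$$
> 5. **Output:** $f_\epsilon(X)=g_0(X)$, and $\nabla f_\epsilon(X)$ computed by (3) and (4).

The algorithm makes at most $(d+1)^2$ calls. Since $\sum_p\nabla\lambda_p=0$, we have

$$
\nabla g_d=\sum_p\lambda_pG(p)+\sum_p(\ell_p-f)\nabla\lambda_p . \tag{3}
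$$

For a node of level $j<d$, write $\tau_p=(\ell_p-g_{j+1})/A_j$ and $\mu_p=\lambda_pS'(\tau_p)$. Then

$$
\nabla g_j=\Big(1-\sum_p\mu_p\Big)\nabla g_{j+1}+\sum_p\mu_pG(p)+A_j\sum_pS(\tau_p)\nabla\lambda_p . \tag{4}
$$

The first two terms of (4) form a convex combination. The last term has norm at most $2c_d\eta$, however inaccurate the tangent planes are.

**Remark 1.** For programs made of definable locally Lipschitz operations, backpropagation returns the true gradient outside a null set [7]. A sequence of values of $\epsilon$ involves only countably many nodes. Hence ordinary backpropagation is a valid oracle for almost every offset $o$.

## 5 Convergence Analysis

**Definition 1.** A locally Lipschitz function is *tame* if its restriction to every ball is definable in an o-minimal expansion of the real field. It is *subanalytic* if this structure can be taken to be $\mathbb R_{\rm an}$.

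Finite compositions of real analytic maps, maxima and Euclidean norms are subanalytic. We use the standard properties of definable sets from [16].

**Definition 2.** The *defect* of $f$ at the point $X$ and scale $r$ is

$$
D(X,r)=\frac1r\max\big\{|f(p)+\langle\xi,X-p\rangle-f(X)| :\ \|p-X\|\le r,\ \xi\in\partial^cf(p)\big\}.
$$

Below, $K$ is a closed ball and $L\ge1$ is a Lipschitz constant of $f$ on the $2$-neighborhood of $K$.

**Lemma 1.** *For every locally Lipschitz $f$, the function $f_\epsilon$ is $C^2$. On $K$ we have*

$$
|g_j-f|\le2(L+d)\delta_j\quad(0\le j\le d),\qquad \|\nabla^2f_\epsilon\|\le C_dL^2\epsilon^{-\alpha_d}.
$$

**Proof of Lemma 1:** Each $g_j$ is given by a locally finite sum of $C^2$ functions. For $p\in P_d(X)$ we have $|\ell_p(X)-f(X)|\le2L\delta_d$, so $|g_d-f|\le2L\delta_d$. Also $|g_i-g_{i+1}|\le2A_i\le2\delta_j$ for $j\le i<d$. This proves the first estimate.

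By (2)–(4), $\|\nabla g_j\|\le C_dL$ for all $j$. Since $\sum_p\nabla^2\lambda_p=0$,

$$
\nabla^2g_d=\sum_p\big[(\ell_p-f)\nabla^2\lambda_p+\nabla\lambda_pG(p)^\top+G(p)\nabla\lambda_p^\top\big],
$$

and so $\|\nabla^2g_d\|\le C_dL/\delta_d$. For $j<d$ put $\omega_p=G(p)-\nabla g_{j+1}$. Differentiating (4) gives

$$
\begin{aligned}
\nabla^2g_j={}&\Big(1-\sum_p\mu_p\Big)\nabla^2g_{j+1}\\
&+\sum_p\Big[A_jS(\tau_p)\nabla^2\lambda_p+S'(\tau_p)\big(\nabla\lambda_p\omega_p^\top+\omega_p\nabla\lambda_p^\top\big)+\frac{\lambda_pS''(\tau_p)}{A_j}\omega_p\omega_p^\top\Big].
\end{aligned}\tag{5}
$$

Thus $\|\nabla^2g_j\|\le\|\nabla^2g_{j+1}\|+C_dL^2/A_j$. Since $A_j\ge\delta_d$, the second estimate follows. $\square$

The next lemma shows that the defect is small away from finitely many critical scales, uniformly in $X$.

**Lemma 2.** *Let $f$ be tame. There are definable functions $\beta_1,\dots,\beta_M:K\to(0,1]$ such that*

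$$
D(X,r)\,\min_i|\log r-\log\beta_i(X)|\le2(d+1)L\qquad(X\in K,\ 0<r<1). \tag{6}
$$

**Proof of Lemma 2:** By definable choice, the maximum in Definition 2 is attained at definable maps $p(X,r)$ and $\xi(X,r)$. Write

$$
p=X+ru,\qquad f(p)=f(X)+r\phi .
$$

Then $\|u\|\le1$, $|\phi|\le L$, $\|\xi\|\le L$, and $D=|\phi-\langle\xi,u\rangle|$.

Take a $C^1$ cell decomposition of $K\times(0,1)$ adapted to $D,\phi,u_1,\dots,u_d$ and to the signs of their $r$-derivatives. It cuts each fiber at a bounded number of points. List these points and the point $1$, with repetitions, as $\beta_1(X),\dots,\beta_M(X)$. On each remaining interval $I$, the functions $D,\phi,u_i$ are $C^1$ and monotone in $r$.

A definable locally Lipschitz function satisfies the following chain rule [14, Theorem 5.8]. Along an absolutely continuous curve $p(r)$, for almost every $r$ we have $(f\circ p)'=\langle\xi,p'\rangle$ for all $\xi\in\partial^cf(p(r))$. With $X$ fixed, this gives $\phi+r\phi'=\langle\xi,u+ru'\rangle$. Hence $D=r|\langle\xi,u'\rangle-\phi'|$ almost everywhere on $I$. By monotonicity,

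$$
\int_ID(X,r)\frac{dr}r\le L\sum_{i=1}^d\int_I|u_i'|\,dr+\int_I|\phi'|\,dr\le2(d+1)L .
$$

If $r=\beta_i(X)$ for some $i$, then (6) is trivial. Otherwise $r$ lies in some $I$. Let $h$ be the minimum in (6). Both $(re^{-h},r)$ and $(r,re^h)$ lie in $I$, and on one of them $D(X,\cdot)\ge D(X,r)$. The integral is therefore at least $hD(X,r)$. $\square$

The number $M$ is not bounded in terms of $d$. For example, $\sum_{i=1}^M|y-x^i|$ has the critical scales $t,t^2,\dots,t^M$ at $(t,0)$. However, any $d+1$ critical scales depend on only $d$ parameters. The next lemma uses this fact.

**Lemma 3.** *Let $\mathcal Y\subset(0,1]^{d+1}$ be a nonempty definable set of dimension at most $d$, and let $W=\{(-\log y_0,\dots,-\log y_d):y\in\mathcal Y\}$. For almost every $\alpha\in\mathbb R^{d+1}$ there is $c>0$ such that*

$$
\|T\alpha-w\|_\infty\ge cT\qquad\text{for all }w\in W,\ T>1/c. \tag{7}
$$

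*If $\mathcal Y$ is subanalytic, this holds whenever $\alpha_0,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.*

**Proof of Lemma 3:** Adding the exponential function to an o-minimal expansion of the real field preserves o-minimality [24]. In the enlarged structure, $E=\{(sw,s):w\in W,\ s>0\}$ is definable and has dimension at most $d+1$. Its frontier $\overline E\setminus E$ has dimension at most $d$. Thus

$$
W_\infty=\{\alpha:(\alpha,0)\in\overline E\}
$$

is a null subset of $\mathbb R^{d+1}$. If $\alpha\notin W_\infty$, a neighborhood of $(\alpha,0)$ misses $E$. Taking $s=1/T$ gives (7).

Now let $\mathcal Y$ be subanalytic. By the uniformization theorem [4, Theorem 0.1], $\overline{\mathcal Y}$ is the image of a compact analytic manifold of dimension at most $d$ under an analytic map $(\varphi_0,\dots,\varphi_d)$. Discard the components on which $\prod_j\varphi_j\equiv0$, since their images miss $\mathcal Y$. After composing with a proper surjective analytic map from a manifold of the same dimension, we may assume that $\prod_j\varphi_j$ has normal crossings [4, Section 4].

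The manifold is then covered by finitely many charts in which $\varphi_j(u)=U_j(u)u^{a_j}$, with $|U_j|$ bounded above and away from zero. The $d+1$ integer vectors $a_j$ have at most $d$ entries. So $\sum_jk_ja_j=0$ for some nonzero $k\in\mathbb Z^{d+1}$, and $\langle k,w\rangle$ is bounded on the part of $W$ coming from this chart.

Any $\alpha\in W_\infty$ is a limit of points $s_lw_l$ with $s_l\to0$ and all $w_l$ from one chart. Hence $\langle k,\alpha\rangle=0$ for the corresponding $k$, and the entries of $\alpha$ are rationally dependent. $\square$

We can now state the main result.

**Theorem 1.** *Let $f$ be tame. The following holds for almost every choice of exponents $1\le\alpha_0<\dots<\alpha_d$. If $f$ is subanalytic, it holds for every rationally independent choice.*

*For each ball $K$ there is $\epsilon_K>0$, independent of $G$ and $o$, such that*

$$
\operatorname{dist}\Big(\nabla f_\epsilon(X),\ \operatorname{conv}\{G(p):p\in P(X)\}\Big)\le2(d+1)c_d\,\eta(\epsilon) \tag{8}
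$$

*for all $X\in K$ and $\epsilon\le\epsilon_K$. In particular, $f_\epsilon$ satisfies (C4).*

**Remark 2.** For any positive integer $N$, the exponents $\alpha_j=e^{j/(Nd)}$ are rationally independent, because $e$ is transcendental. They give one deterministic algorithm for all subanalytic functions on $\mathbb R^d$. The exponent $\alpha_d=e^{1/N}$ in Lemma 1 can be made arbitrarily close to $1$.

**Proof of Theorem 1:** Let $\beta_i$ be given by Lemma 2. The set

$$
\mathcal Y=\bigcup_{i_0,\dots,i_d}\big\{(\beta_{i_0}(X),\dots,\beta_{i_d}(X)):X\in K\big\}
$$

is definable and has dimension at most $d$. Choose $\alpha$ as in Lemma 3. It suffices to consider countably many balls, so one null set of exponents covers all of them.

Put $T=\log(1/\epsilon)>1/c$. For each $X\in K$ there is a level $j^*$ with

$$
\min_i|\log\delta_{j^*}-\log\beta_i(X)|\ge cT .
$$

Indeed, otherwise we could choose indices $i_j$ with $|T\alpha_j+\log\beta_{i_j}(X)|<cT$ for all $j$, contrary to (7). Lemma 2 now gives $D(X,\delta_{j^*})\le2(d+1)L/(cT)$. By (1), we can choose $\epsilon_K$ so that

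$$
D(X,\delta_{j^*})+2(L+d)\max_{j<d}\frac{\delta_{j+1}}{\delta_j}\le\eta\qquad(X\in K,\ \epsilon\le\epsilon_K). \tag{9}
$$

Fix $X$, and let $\Delta_j$ be the distance from $\nabla g_j(X)$ to the convex hull in (8). If $j^*=d$, then (2), (3) and (9) give $\Delta_d\le c_d\eta$. If $j^*<d$, then Lemma 1 and (9) give, for every $p\in P_{j^*}(X)$,

$$
|\ell_p(X)-g_{j^*+1}(X)|\le\delta_{j^*}D(X,\delta_{j^*})+2(L+d)\delta_{j^*+1}\le A_{j^*}.
$$

Thus $S'(\tau_p)=1$ for all these nodes, and $\sum_p\mu_p=1$. The first term of (4) vanishes, so $\Delta_{j^*}\le2c_d\eta$.

For $j<j^*$, formula (4) and convexity of the distance give $\Delta_j\le\Delta_{j+1}+2c_d\eta$. This proves (8). Finally, all points of $P(X)$ lie within $\epsilon$ of $X$, and $\partial^cf$ is upper semicontinuous with compact convex values. Hence (8) implies (C4). $\square$

### 5.1 ReLU networks

For ReLU networks, one moving point can replace each grid. Consider a network with $s$ neurons and arbitrary connections:

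$$
z_i=\langle w_i,X\rangle+b_i+\sum_{k<i}c_{ik}(z_k)_+\quad(1\le i\le s+1),\qquad R=z_{s+1}.
$$

For a pattern $\sigma\in\{0,1\}^s$, replacing $(z_k)_+$ by $\sigma_kz_k$ gives affine functions $z_i^\sigma$ and $R^\sigma$. Note that $z_i^\sigma$ depends only on the first $i-1$ entries of $\sigma$. Let $\mathcal Z_\sigma$ list the nonconstant functions among $z_1^\sigma,\dots,z_s^\sigma$, and put $\mathcal Z=\bigcup_\sigma\mathcal Z_\sigma$.

The pattern $\sigma(p)$ has $i$-th entry $1$ exactly when $z_i(p)>0$. Call $p$ *regular* if no function in $\mathcal Z_{\sigma(p)}$ vanishes at $p$. By induction on $i$, the pattern is constant near a regular point.

Choose $v$ with $\|v\|\le1$ and $\langle\nabla z,v\rangle\ne0$ for all $z\in\mathcal Z$. Almost every $v$ has this property. The line $X+tv$ meets $\{z=0\}$ at

$$
t_z(X)=-z(X)/\langle\nabla z,v\rangle .
$$

Since $\mathcal Z$ is finite, there is $\kappa\ge1$ with two properties:

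- **(K1)** $\|\nabla R^\sigma\|\le\kappa$ and $s\|\nabla t_z\|\le\kappa$ for all $\sigma$ and all $z\in\mathcal Z$.
- **(K2)** If $z\in\mathcal Z$, $\mathcal Z'\subset\mathcal Z$, and $\nabla t_z$ is in the span of $\{\nabla t_{z'}:z'\in\mathcal Z'\}$, then there is an identity $t_z=c+\sum_{z'\in\mathcal Z'}c_{z'}t_{z'}$ with $\sum|c_{z'}|\le\kappa$, in which either $c=0$ or $|c|\ge1/\kappa$.

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $[\frac34,\frac54]$ and equals $1$ outside $(\frac12,\frac32)$. We take $S$ and $\chi$ piecewise polynomial with rational data.

In this subsection $\epsilon$ and $\eta$ are independent parameters. For $j<d$ put

$$
\delta_j=\epsilon\eta^{2j},\qquad A_j=\eta\delta_j,\qquad p_j=X+\delta_jv .
$$

Put also $p_d=X$, and write $\sigma^j=\sigma(p_j)$. Starting from $g_d=R$, define for $j=d-1,\dots,0$

$$
\rho_j(X)=\prod_{z\in\mathcal Z_{\sigma^j}}\chi\Big(\frac{t_z(X)}{\delta_j}\Big),\qquad g_j=g_{j+1}+A_j\rho_j\,S\Big(\frac{R^{\sigma^j}-g_{j+1}}{A_j}\Big), \tag{10}
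$$

and set $R_{\epsilon,\eta}=g_0$.

**Theorem 2.** *Let $0<\epsilon,\eta\le1/(9\kappa^2)$. Then $R_{\epsilon,\eta}$ is $C^2$, and the following statements hold.*

1. *On all of $\mathbb R^d$,*
$$
|R_{\epsilon,\eta}-R|\le\epsilon,\qquad \|\nabla^2R_{\epsilon,\eta}\|\le\frac{Cd^2\kappa^2}{\epsilon\,\eta^{2d-1}},
$$
$$
\operatorname{dist}\Big(\nabla R_{\epsilon,\eta}(X),\ \operatorname{conv}\{\nabla R(p_j):p_j\text{ regular}\}\Big)\le Cd\kappa\eta. \tag{11}
$$
*In particular, (C4) holds whenever $\eta\to0$ with $\epsilon$, however slowly.*

2. *The value and gradient are obtained from a fixed number of forward and backward passes at each of the $d+1$ points $p_j$.*

3. *If the network is rational with encoding length $B$, one can compute a valid $v$ and a valid $\kappa=2^{{\rm poly}(B)}$ in polynomial time. For rational $X,\epsilon,\eta$, the value and gradient are computable to $b$ binary digits in time polynomial in $b$ and the input length.*

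**Proof of Theorem 2:** Since $|S|\le2$ and $\eta\le\frac19$, we have $|g_0-R|\le4A_0\le\epsilon$ and

$$
|g_{j+1}-R|\le4\eta^2A_j\le A_j/4\qquad(j<d). \tag{12}
$$

We first check that (10) preserves $C^2$ smoothness near a given $X$. If $p_j$ is regular, then $\sigma^j$ is locally constant and this is clear. Otherwise, let $i$ be the first index for which $z=z_i^{\sigma^j}$ is nonconstant and vanishes at $p_j$. The first $i-1$ entries of the pattern are constant near $p_j$, so the same $z$ occurs in the product (10) at all nearby points. Since $t_z(X)=\delta_j$, we get $\rho_j\equiv0$ near $X$.

Call a level $j<d$ *clear* if no $t_z(X)$ with $z\in\mathcal Z$ lies in $I_j=[A_j/(4\kappa),\,2\delta_j]$. Call level $d$ clear if no $t_z(X)$ is zero. We claim that at a clear level, $p_j$ is regular and $g_j=R^{\sigma^j}$ near $X$.

For $j=d$ this is immediate. For $j<d$, every point $X+tv$ with $t\in I_j$ is regular. All these points therefore have pattern $\sigma^j$, and $\rho_j=1$ near $X$. The $\kappa$-Lipschitz functions $R$ and $R^{\sigma^j}$ agree at $X+\frac{A_j}{4\kappa}v$, so they differ by at most $A_j/2$ at $X$. By (12), the argument of $S$ in (10) lies in $(-1,1)$ near $X$. This proves the claim.

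Next we show that some level is clear. Otherwise, among the functions $t_z$ there are $t_0,\dots,t_d$ with $t_j(X)\in I_j$ for $j<d$ and $t_d(X)=0$. Their $d+1$ gradients are linearly dependent, and the last is nonzero. So for some $j<d$, property (K2) gives

$$
t_j=c+\sum_{i>j}c_it_i .
$$

Evaluating at $X$ gives $|c|\le4\kappa\epsilon<1/\kappa$, and hence $c=0$. It follows that

$$
\frac{\eta\delta_j}{4\kappa}\le t_j(X)\le2\kappa\eta^2\delta_j,
$$

which contradicts $\eta\le1/(9\kappa^2)$.

Let $j^*$ be a clear level. Then $g_{j^*}$ is affine near $X$, and so $g_0$ is $C^2$ near $X$. For $j<j^*$, formulas (4) and (5) apply with the single weight $\rho_j$ and the plane $R^{\sigma^j}$. By (K1),

$$
\|\nabla\rho_j\|\le C\kappa/\delta_j,\qquad \|\nabla^2\rho_j\|\le C\kappa^2/\delta_j^2 .
$$

Each use of (4) adds an error of at most $C\kappa\eta$ to a convex combination, and only regular points receive positive weight. This proves (11), and it shows that $\|\nabla g_j\|\le Cd\kappa$ for $j\le j^*$. Each use of (5) adds at most $Cd^2\kappa^2/A_j$ to the Hessian norm. Summing this geometric series completes the first statement.

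For the second statement, one forward pass at $p_j$ gives $\sigma^j$ and all $z_i(p_j)$. One directional pass gives all $\langle\nabla z_i^{\sigma^j},v\rangle$, which vanish exactly for the constant functions. These data determine the $t_z(X)$ in (10). Backward passes give $\nabla R^{\sigma^j}$ and $\nabla\rho_j$. We then run (4) from the initial vector $\nabla R^{\sigma^d}$. There is no need to identify $j^*$: if $j^*<d$, the formula discards its input at that level.

For the third statement, each coefficient of $z_i^\sigma$ is a sum of at most $2^{s+1}$ products of distinct network entries. After multiplication by the product of all denominators, these coefficients are integers bounded by a computable integer $T=2^{O(B)}$ with $T\ge2$. Take

$$
v=\tfrac12\big(1,(2T)^{-1},\dots,(2T)^{1-d}\big).
$$

The first nonzero term of $\langle\nabla z,v\rangle$ exceeds the sum of the others in absolute value, so $v$ is valid. All $t_z$ have coefficients of polynomial length, and Cramer's rule gives $\kappa=2^{{\rm poly}(B)}$.

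The patterns, affine pieces, $\rho_j$ and $\nabla\rho_j$ can be computed exactly in polynomial time. The recursion for the value and gradient has $d$ steps. Each step amplifies rounding errors by a factor whose logarithm is polynomial in the input length. Polynomial working precision therefore suffices. $\square$

**Corollary 1.** *Let $\Phi=Q+R$, where $Q$ is a rational quadratic and $R$ is a rational ReLU network, of total encoding length $B$. One can choose $\epsilon=\eta=2^{-{\rm poly}(B)}$ so that, from any rational $X$ with $\|\nabla(Q+R_{\epsilon,\eta})(X)\|\le\eta$, an exact Clarke stationary point of $\Phi$ is computable in polynomial time.*

**Proof of Corollary 1:** Let $J$ index the regular points among the $p_j$. Minimize $\zeta\ge0$ over $Y\in\mathbb R^d$ and probability vectors $(\mu_j)_{j\in J}$, subject to

$$
(2\sigma_i^j-1)\,z_i^{\sigma^j}(Y)\ge-\zeta\quad(j\in J,\ i\le s),\qquad \Big\|\nabla Q(Y)+\sum_{j\in J}\mu_j\nabla R^{\sigma^j}\Big\|_\infty\le\zeta .
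$$

This linear program has encoding length polynomial in $B$, with a bound independent of $X$ and $\epsilon$. Its value is therefore either zero or at least $2^{-{\rm poly}(B)}$. Taking $Y=X$ and using (11) shows that the value is at most $2^{{\rm poly}(B)}\epsilon$. So the value is zero for a suitable $\epsilon=2^{-{\rm poly}(B)}$.

Let $(Y,\mu)$ be optimal. For $j\in J$ and $0<t\le1$, the point $Y+t(p_j-Y)$ satisfies the nonconstant sign constraints of $\sigma^j$ strictly. It is thus regular with pattern $\sigma^j$. Letting $t\to0$ gives $\nabla R^{\sigma^j}\in\partial^cR(Y)$, and therefore $0\in\partial^c\Phi(Y)$. $\square$

## 6 Lower Bounds

**Definition 3.** A *scheme with $N$ calls* is a deterministic rule that, given $\epsilon$ and $X$, makes at most $N$ adaptive oracle calls and returns a number and a vector. It is *valid* for $(f,G)$ if, for small $\epsilon$, these are the value and gradient of a $C^1$ function $f_\epsilon$ satisfying (C2) and (C4). It is *local* if all calls lie within $r(\epsilon)$ of $X$, where $r(\epsilon)\to0$.

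**Theorem 3.**

1. *No scheme with $d$ calls is valid for all convex piecewise linear functions on $\mathbb R^d$ and all selections $G$.*
2. *For $d\ge2$ and any $N$, no local scheme with $N$ calls is valid for all Lipschitz functions and all selections $G$.*
3. *There is a ReLU network with six neurons on $\mathbb R^3$ with the following property. If each ReLU is replaced by a $C^1$ function converging locally uniformly to $t_+$ as $\epsilon\to0$, then (C4) fails. The replacement may differ from neuron to neuron.*

**Proof of Theorem 3:** For the first statement, put $a_i=e_i$ for $1\le i\le d$ and $a_0=-\sum_ie_i$. Define

$$
f(X)=\max_i\langle a_i,X\rangle,\qquad f^{(k)}(X)=\max_{i\ne k}\langle a_i,X\rangle .
$$

Let each oracle return the $a_i$ with the least maximizing index. Suppose that one scheme with $d$ calls is valid for all these functions.

The origin is the strict minimizer of $f$. By (C2), there are points $X_\epsilon\to0$ with $\nabla f_\epsilon(X_\epsilon)=0$. The calls made for $X_\epsilon$ never return some vector $a_k$, and $k$ is constant along a sequence $\epsilon\to0$. The oracle of $f^{(k)}$ gives the same answers to these calls, so $\nabla f^{(k)}_\epsilon(X_\epsilon)=0$. This contradicts (C4), since

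$$
0\notin\operatorname{conv}\{a_i:i\ne k\}=\partial^cf^{(k)}(0).
$$

For the second statement we adapt the resisting oracle of [19]. Suppose that such a scheme exists. Take a measurable $E\subset\mathbb R$ such that $E$ and its complement have positive measure in every interval. The classical function $\varphi(t)=\int_0^t(2\cdot\mathbf 1_E-1)$ is monotone on no interval and has $\partial^c\varphi\equiv[-1,1]$. Let $f(X)=\varphi(X_1)$ and $G\equiv e_1$.

For each $k$, choose $0<a<b<4^{-k}$ with $\varphi(b)<\varphi(a)$. By (C2) and the mean value theorem, there are $\epsilon_k<1/k$ and $t_k\in(a,b)$ such that $r(\epsilon_k)\le4^{-k}$ and

$$
\langle\nabla f_{\epsilon_k}(X^k),e_1\rangle<0,\qquad X^k=t_ke_1+2^{-k}e_2 .
$$

By (C4), along a subsequence these gradients converge to some $\xi\in[-1,0]\,e_1$.

Let $P^k$ be the set of points called for $(\epsilon_k,X^k)$. It lies within $2\cdot4^{-k}$ of $2^{-k}e_2$. Pass to a further subsequence along which the normalized differences of distinct points of $P^k$ converge, to at most $N^2$ limits. The normalized differences between points of $P^k$ and $P^l$ approach $\pm e_2$ as $k\to\infty$, uniformly in $l>k$.

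Choose a unit vector $e$ with $\langle e,e_1\rangle>0$ that is parallel to none of these limits. Let $\pi$ be the orthogonal projection onto $e^\perp$. After discarding finitely many $k$, the map $\pi$ is bi-Lipschitz on $P=\bigcup_kP^k$. Hence $h(\pi p)=f(p)-\langle p,e_1\rangle$ defines a Lipschitz function on $\pi(P)$.

Every point of $\pi(P)$ is isolated. Extend $h$ as a constant on a ball around each such point, of radius at most a quarter of its distance to the others. This at most doubles the Lipschitz constant. Then extend $h$ to a Lipschitz function on $e^\perp$, and put

$$
\tilde f(X)=X_1+h(\pi X).
$$

On $P$, the function $\tilde f$ agrees with $f$ and has gradient $e_1$. The scheme therefore gives the same outputs at $(\epsilon_k,X^k)$, and (C4) forces $\xi\in\partial^c\tilde f(0)$. But every Clarke subgradient of $\tilde f$ has inner product $\langle e_1,e\rangle>0$ with $e$, whereas $\langle\xi,e\rangle\le0$. This is a contradiction.

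For the third statement, use coordinates $(x,y,u)$ and set

$$
a=x_+,\qquad b=y_+,\qquad c=(a-b)_+,
$$

$$
r_1=c-(x-b)_+,\qquad r_2=c-a+b-(y-a)_+,\qquad f=r_2+(u+r_1-r_2)_+ .
$$

Since $a,b\ge0$, we have $r_1=r_2=0$, and thus $f=u_+$.

Now smooth the six activations, keeping the same letters. By the mean value and intermediate value theorems, each smoothed activation takes any prescribed slope in $(0,1)$ at points tending to $0$. Choose $(x_\epsilon,y_\epsilon)\to0$ at which $a'=b'=\frac12$. At this point, for some real slopes $\theta,\theta_1,\theta_2$,

$$
\nabla r_1=\theta\big(\tfrac12,-\tfrac12\big)-\theta_1\big(1,-\tfrac12\big),\qquad \nabla r_2=(\theta-1)\big(\tfrac12,-\tfrac12\big)-\theta_2\big(-\tfrac12,1\big).
$$

Whatever these slopes are,

$$
\langle\nabla r_1,(1,2)\rangle+\langle\nabla r_2,(2,1)\rangle=-\tfrac12. \tag{13}
$$

If the last neuron has slope $\mu$, the $(x,y)$-gradient of $f_\epsilon$ is $\mu\nabla r_1+(1-\mu)\nabla r_2$. Since $r_1-r_2\to0$, both $\mu=\frac13$ and $\mu=\frac23$ occur at values of $u$ tending to $0$. Condition (C4) would make both combinations tend to zero. Then $\nabla r_1\to0$ and $\nabla r_2\to0$, contrary to (13). $\square$

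**Remark 3.** The first bound also applies to schemes such as (10), which know the hidden units and read the output layer through $R^{\sigma(p)}$. Compute each maximum in the proof by the recursion $m\leftarrow m+(\langle a_i,X\rangle-m)_+$, and place all these neurons in one network. The $d+2$ functions then differ only in their output layer, and $R^{\sigma(p)}$ is the piece with the least maximizing index. So the number $d+1$ in Theorem 2 is optimal in this model.

## 7 Application to LPAM

### 7.1 The model and its smoothing

We make two assumptions on $(M)$.

- **(A1)** Each of $H_1,H_2,H$ is the sum of a function with Lipschitz gradient and a globally Lipschitz function. The sum $R$ of the three Lipschitz parts is tame.
- **(A2)** $\Phi$ is coercive.

Assumption (A1) covers quadratic data terms together with regularizers $\|\mathbf g_\theta(X)\|_{2,1}$, where $\mathbf g_\theta$ is any ReLU network. In particular, it covers the joint MRI model of [12] with unsmoothed activations. No condition on the weights is needed.

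Write $\Phi=Q+R$, and choose exponents for which Theorem 1 applies to $R$. LPAM uses only the values $\epsilon_l=\gamma^l\epsilon_0$ with $0<\gamma<1$. We take $\epsilon_0$ as small as Section 4 requires. At these values, define $H_{i,\epsilon}$ by applying Algorithm 1 to the Lipschitz part of $H_i$, using the first $n+1$ or $m+1$ exponents. Then put

$$
\Phi_\epsilon=Q+R_\epsilon,\qquad H_\epsilon=\Phi_\epsilon-H_{1,\epsilon}-H_{2,\epsilon}.
$$

The sum is thus smoothed as a whole, which avoids any need for an exact Clarke sum rule. Extend these functions affinely in $\epsilon$ between consecutive $\epsilon_l$, and constantly beyond $\epsilon_0$.

### 7.2 Convergence Analysis

**Theorem 4.** *Assume (A1) and (A2). With this smoothing, the LPAM iterates at which $\epsilon$ is reduced have an accumulation point, and each such point is Clarke stationary for $(M)$. With tolerance $\epsilon_{\rm tol}>0$, LPAM stops after $O(\epsilon_{\rm tol}^{-2-2\alpha_d})$ iterations. Each function or gradient evaluation uses at most $3(d+1)^2$ oracle calls.*

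**Proof of Theorem 4:** Theorem 1 of [12] applies to a coercive sum of locally Lipschitz terms, provided that each term satisfies (C1)–(C2) and the sum satisfies (C3)–(C4). It gives the statement on accumulation points and the bound $O(L_{\epsilon_{\rm tol}}^2\epsilon_{\rm tol}^{-2})$, where $L_\epsilon$ is the sum of the three gradient Lipschitz constants. We check its hypotheses.

**Step one: Verification of (C1) and (C2).** Lemma 1 holds on the whole space with a global constant $L$. It gives both conditions for each term, and $L_\epsilon=O(\epsilon^{-\alpha_d})$.

**Step two: Verification of (C3).** By Lemma 1,

$$
|\Phi_{\epsilon_l}-\Phi_{\epsilon_{l+1}}|\le4(L+d)\epsilon_l=\frac{4(L+d)}{1-\gamma}(\epsilon_l-\epsilon_{l+1}).
$$

So (C3) holds with $\mathfrak m(\epsilon)=4(L+d)\epsilon/(1-\gamma)$.

**Step three: Verification of (C4).** Since $\partial^c\Phi=\nabla Q+\partial^cR$, Theorem 1 gives (C4) along the values $\epsilon_l$. Convexity of $\partial^c\Phi(X)$ extends it to the intermediate values.

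Finally, each evaluation runs Algorithm 1 at most three times. $\square$
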